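# Limits of Global Convergence of a Smoothing Newton Method for Convex Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their smoothing Newton method for semi-infinite programming, Li, Qi, Tam and Wu multiply the lower level gradient by the upper level multiplier $u$. They state that the smoothed Jacobian is then nonsingular under convexity conditions. We disprove this statement and determine all smooth positive factors $\lambda(u)$ for which it holds. At points with $u>0$ that satisfy these conditions, nonsingularity and the absence of spurious stationary points each hold for all problems if and only if $\lambda(u)=C/u$. For every factor that is continuous at $u=0$, Newton methods that control the residual fail from an open set of starting points on a linear problem in one variable. For $\lambda(u)=u$, a convex problem over the $m$-cube can have $2^m$ spurious local minimizers of the residual, and for $m\ge2$ the smoothing path can end at an infeasible point. With $\lambda(u)=C/u$ and $C$ small enough, the method converges on strongly convex, strictly feasible problems with a concave lower level over a polytope, when started from the solution of any one-point relaxation with a positive multiplier.

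**Key words:** Semi-infinite programming, KKT condition, Smoothing Newton method, Global convergence, Counterexample

## 1. Introduction

Semi-infinite programming (SIP) deals with finitely many variables and infinitely many constraints. Its best behaved instances are convex in the variable and concave in the index. These are the basic models of robust optimization. We ask whether Newton methods for the KKT system can be relied upon to solve them.

Let $f:R^n\to R$, $g:R^{n+m}\to R$ and $c_j:R^m\to R$ be twice continuously differentiable. The problem is

$$\min\{f(x):\ g(x,v)\le0\ \ \forall v\in V\},\qquad V=\{v: c_j(v)\le 0,\ j=1,\dots,q\}, \tag{1}$$

with $V$ compact. Under constraint qualifications, a solution $x$ has attainers $v^i$, multipliers $u_i>0$ and auxiliary multipliers $w^i\in R^q$, $i=1,\dots,p$, such that

$$\begin{cases}
\nabla f(x)+\sum_{i}u_i\nabla_xg(x,v^i)=0,\\
-\lambda(u_i)\nabla_vg(x,v^i)+\sum_jw^i_j\nabla c_j(v^i)=0,\\
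g(x,v^i)=0,\quad w^i_j\ge0,\quad c_j(v^i)\le0,\quad w^i_jc_j(v^i)=0.
\end{cases}\tag{2}$$

Here $\lambda$ may be any positive function. It merely rescales $w^i$ at a solution, but it changes Newton's method.

Qi, Wu and Zhou [8] solved such systems by semismooth Newton methods. Stein and Tezel [11] analyzed local convergence for $\lambda\equiv1$. Li, Qi, Tam and Wu [4] chose $\lambda(u)=u$ in order to obtain nonsingular Jacobians, and adapted the smoothing Newton method of Chen, Qi and Sun [1]. Their global convergence theorem [4, Theorem 5] requires a bounded level set on which the smoothed Jacobians are nonsingular. According to [4, Theorem 7], convexity conditions at the two levels imply this nonsingularity. That would parallel the theory of monotone complementarity problems, where every stationary point of the Fischer–Burmeister merit function is a solution [2].

We show that [4, Theorem 7] is false, and we determine how much of the intended global theory can be recovered.

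(i) If $u\lambda(u)\to0$ as $u\downarrow0$, then global convergence fails for the problem $\min\{x: xv\ge1\ \forall v\in[1,K]\}$ with $K$ large. This covers every $\lambda$ for which (2) is smooth on the whole space. The failure occurs for all iterations with the residual control defined in Section 2, and for all continuous NCP functions that dominate a multiple of the minimum function in absolute value.

(ii) For $\lambda(u)=u$, a convex problem in one variable over $[-1,1]^m$ can have $2^m$ spurious local minimizers of the residual.

(iii) The nonsingularity statement, restricted to points with $u>0$, holds exactly when $\lambda(u)=C/u$. Thus one must divide by the multiplier where [4] multiplies. For this scaling we prove a convergence theorem for strongly convex problems over polytopes, with no hypothesis of nonsingularity or bounded level sets. It requires the initial residual to be below a threshold that does not depend on $C$.

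(iv) For $\lambda(u)=u$ and $m\ge 2$, the smoothing path of a convex problem over the cube can be a regular curve with an infeasible limit.

The example in (i) is in the spirit of that of Wächter and Biegler [13] for interior point methods, but our problem is linear. Behind (iii) is the known fact that $ug(x,v)$ is concave in $(u,uv)$ when $g(x,\cdot)$ is concave. This was noted by Ho-Nguyen and Kılınç-Karzan [3] and used for first order methods by Postek and Shtern [7]. We keep the original variables, and we prove that no other scaling works. The closest result to (iv) that we know is due to Stein [9]. He showed that the lower level smoothing of [10] can converge to a Fritz John point that is not a KKT point. Our limit is not even feasible.

The theorems of [4] that assume nonsingularity are not contradicted. Methods that add an aggregated feasibility constraint, such as [5], are outside our scope.

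Section 2 describes the reformulations and the methods. Section 3 contains the examples for (i) and (ii). Section 4 classifies the scalings and proves convergence for the reciprocal one. Section 5 studies the smoothing path, and Section 6 treats the case of an interval.

## 2. Scaled Semismooth Equation Reformulations

A *scaling* is a continuously differentiable function $\lambda$, defined on $(0,\infty)$ or on $R$, that is positive on $(0,\infty)$. Write $z=(x,u,v^1,\dots,v^p,w^1,\dots,w^p)$, where each $u_i$ lies in the domain of $\lambda$. Let $L(z)$ and $l_i(z)$ be the left sides of the first two lines of (2), and put $E=(L,l_1,\dots,l_p)$. With $\phi^\epsilon(a,b)=\sqrt{a^2+b^2+\epsilon^2}-a-b$, define

$$H^\epsilon(z)=\Big(E(z),\ \big(\phi^\epsilon(u_i,-g(x,v^i))\big)_i,\ \big(\phi^\epsilon(w^i_j,-c_j(v^i))\big)_{i,j}\Big),\qquad H=H^0 .\tag{3}$$

For $\lambda(u)=u$ these are the functions of [4]. We drop the index $i$ when $p=1$.

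The Fischer–Burmeister function $\phi=\phi^0$ is an NCP function, that is, it vanishes exactly when $a,b\ge0$ and $ab=0$. It satisfies

$$|\phi(a,b)|\ge\gamma|\min\{a,b\}| \tag{4}$$

with $\gamma=2-\sqrt2$; see [12]. Let $r(z)$ be the maximum norm of the vector (3) with $\min$ in place of $\phi^\epsilon$. Then $\gamma r(z)\le\|H(z)\|$. We shall often use that $|\min\{a,b\}|\le\delta$ means that $a,b\ge-\delta$ and that at least one of $a,b$ is at most $\delta$.

We say that $V$ is a *polytope* if the $c_j$ are nonconstant affine functions and $V$ has interior points. Problem (1) is called *convex* if

- $V$ is a polytope;
- $f$ and all $g(\cdot,v)$ are convex, and all $g(x,\cdot)$ are concave;
- some $\hat x$ satisfies $g(\hat x,\cdot)<0$ on $V$.

It is called *strongly convex* if, in addition, $f$ is strongly convex. The following condition is [4, Assumption 5] for a general scaling.

**ASSUMPTION A** (at a point $z$).
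*(i) The matrix $A=\nabla^2f(x)+\sum_iu_i\nabla^2_{xx}g(x,v^i)$ is positive semidefinite, and it is positive definite on $\{y:\nabla_xg(x,v^i)^Ty=0\ \forall i\}$.*
*(ii) Each $M_i=-\lambda(u_i)\nabla^2_{vv}g(x,v^i)+\sum_jw^i_j\nabla^2c_j(v^i)$ is positive semidefinite, and it is positive definite on $\{\xi:\nabla c_j(v^i)^T\xi=0\ \forall j\}$.*

A strongly convex problem satisfies Assumption A wherever $u>0$.

For a concave lower level one takes $p=1$, as in [4]. A natural way to start is to guess an attainer $v_0\in V$ and solve the one-point relaxation $\min\{f(x):g(x,v_0)\le0\}$. If it has a KKT pair $(x_0,u_0)$ with $u_0>0$, we put $z(v_0)=(x_0,u_0,v_0,0)$. Only the block $l$ can be nonzero at this point, so

$$\|H(z(v_0))\|=\lambda(u_0)\|\nabla_vg(x_0,v_0)\|. \tag{5}$$

We now recall [4, Algorithm 3]. Let $\mu=n+(1+m+q)p$.

**ALGORITHM S.** *Choose $\alpha\in(0,1/2)$, $\rho\in(0,1)$, $\sigma\in(0,(1-\alpha)/2)$, a point $z_0$, and $0<\epsilon_0<\alpha\|H(z_0)\|/(2\mu)$. Repeat the following steps.*

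**Step 1.** *Solve $H(z_k)+(H^{\epsilon_k})'(z_k)d_k=0$.*

**Step 2.** *Put $z_{k+1}=z_k+td_k$, where $t$ is the largest of $1,\rho,\rho^2,\dots$ for which $H$ is defined at this point and*
$$\|H^{\epsilon_k}(z_k+td_k)\|^2\le\|H^{\epsilon_k}(z_k)\|^2-2\sigma t\|H(z_k)\|^2 .$$

**Step 3.** *Stop if $H(z_{k+1})=0$. If $\|H(z_{k+1})\|\ge\alpha\|H(z_k)\|+\mu\epsilon_k/\alpha$, keep $\epsilon_{k+1}=\epsilon_k$. Otherwise take $0<\epsilon_{k+1}\le\min\{\epsilon_k/2,\ \alpha\|H(z_{k+1})\|/(2\mu)\}$.*

One further upper bound on $\epsilon_{k+1}$ is imposed in [4]. Our results hold with or without it. The negative results apply to the following wider class of iterations.

**DEFINITION.** *Let $\Gamma\ge1$. A finite or infinite sequence $\{z_k\}$ is $\Gamma$-controlled if, for all $k$,*

$$\|H(z_k)\|\le\Gamma\|H(z_0)\|,\qquad \|E(z_k)+E'(z_k)(z_{k+1}-z_k)\|\le\Gamma\|H(z_0)\|. \tag{6}$$

Suppose that each step is $td$, where $t\in[0,1]$ and $\|H(z_k)+Wd\|\le\|H(z_k)\|$ for some matrix $W$ whose first rows are $E'(z_k)$. Then the second inequality in (6) follows from the first. So the class contains exact and inexact Newton methods, Levenberg–Marquardt methods and Gauss–Newton trust region methods, under any acceptance rule that keeps the residual below $\Gamma$ times its initial value.

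**LEMMA 1.** *In Algorithm S the numbers $N_k=\|H^{\epsilon_k}(z_k)\|+\mu\epsilon_k$ do not increase, and the iterates are $\frac32$-controlled.*

*Proof.* We have $\|H^\epsilon(z)-H^{\epsilon'}(z)\|\le\mu|\epsilon-\epsilon'|$. Hence $N_{k+1}\le\|H^{\epsilon_k}(z_{k+1})\|+\mu\epsilon_k\le N_k$ by Step 2. Therefore

$$\|H(z_k)\|\le N_k\le N_0\le\|H(z_0)\|+2\mu\epsilon_0\le\tfrac32\|H(z_0)\|.$$

By Step 1, the second vector in (6) equals $(1-t)E(z_k)$. □

## 3. Failure of Global Convergence

In this section $p=1$. In Theorems 1 and 2, $H$ may be built from any continuous NCP function that satisfies (4) for some $\gamma\in(0,1]$.

### 3.1. A LINEAR PROBLEM IN ONE VARIABLE

For $K>6$, consider

$$\min\{x:\ 1-xv\le0\ \ \forall v\in[1,K]\},\qquad c_1=1-v,\quad c_2=v-K. \tag{7}$$

Here $L=1-uv$ and $l=\lambda(u)x-w_1+w_2$. The feasible set is $[1,\infty)$, and the only zero of $H$ is $(x,u,v,w_1,w_2)=(1,1,1,\lambda(1),0)$.

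**THEOREM 1.** *Let $u\lambda(u)\to0$ as $u\downarrow0$, and let $\Gamma\ge1$. There are $\delta>0$ and $\bar v>6$, depending only on $\lambda,\gamma,\Gamma$, such that the following hold for (7) whenever $K\ge\bar v$.*

*(i) The set $Z=\{z:r(z)\le\delta\}$ is compact, and Assumption A holds on $Z$.*

*(ii) Let $v_0\in[\bar v,K]$. Every $\Gamma$-controlled sequence that starts sufficiently near $z(v_0)$ stays in $Z\cap\{v\ge6\}$. In particular, $\inf_k\|H(z_k)\|>0$.*

*Proof.* We prove (i) for every scaling and every $\delta\le1/4$. On $Z$ we have

$$1-\delta\le v\le K+\delta,\qquad \tfrac34\le uv\le\tfrac54,\qquad xv\ge\tfrac34,\qquad w_1,w_2\ge-\delta. \tag{8}$$

So $x>0$, and $u$ lies in a compact subset of $(0,\infty)$.

If $v\le1+\delta$, then $u\ge3/5>\delta$ and $K-v>\delta$. This gives $xv\le1+\delta$ and $w_2\le\delta$, and then $|l|\le\delta$ bounds $w_1$.

If $v>1+\delta$, then $w_1\le\delta$, so $\lambda(u)x+w_2\le2\delta$. Thus $w_2\le2\delta$ and

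$$\lambda(u)x\le3\delta. \tag{9}$$

Hence $Z$ is compact. Assumption A holds because $A=M=0$ and both subspaces are $\{0\}$.

For (ii), let $\lambda_*$ be the minimum of $\lambda$ on $[1/8,5/4]$, and take $\delta=\min\{1/4,\lambda_*/25\}$. Suppose that a point of $Z$ has $1+\delta<v\le6$. By (8), $u\in[1/8,5/4]$ and $x\ge1/8$. Then $\lambda(u)x\ge\lambda_*/8>3\delta$, contrary to (9). So every point of $Z$ has either $v\le1+\delta$ or $v>6$.

By (5), $\|H(z(v_0))\|=\lambda(1/v_0)/v_0$. Choose $\bar v>6$ so that

$$\Gamma\lambda(1/v_0)/v_0<\gamma\delta\qquad\text{for all }v_0\ge\bar v. \tag{10}$$

A starting point $z_0$ near $z(v_0)$ has $v>6$ and $\Gamma\|H(z_0)\|<\gamma\delta$. Thus the whole sequence lies in $Z$.

Let $z$ be an iterate with $v>6$, and let $z'$ be the next one. The linearization of $L$ at $z$ takes the value $1+uv-vu'-uv'$ at $z'$. By (6), this value is at least $-\delta$. Since $uv'>0$, we get $vu'\le1+\frac54+\frac14$, and so $u'<5/12$. Points of $Z$ with $v'\le1+\delta$ have $u'\ge3/5$. Therefore $v'>6$.

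By induction, the sequence stays in $Z\cap\{v\ge6\}$. This compact set contains no zero of $H$. □

**COROLLARY 1.** *Apply Algorithm S to (7) with $\lambda(u)=Cu$, $0<C\le1$, and any admissible parameters. If it starts at $z(v_0)$ with $23\le v_0\le K$, then either Step 1 becomes unsolvable or the iteration continues forever with $\inf_k\|H(z_k)\|>0$. If also $v_0^2\ge6K$, then $x_k<1/4$ for every $k$.*

*Proof.* Here $\delta=C/200$ and $\Gamma=3/2$. So (10) reads $v_0^2>300/(2-\sqrt2)$, which holds for $v_0\ge23$.

If $v_0^2\ge6K$, then $r(z_k)\le3/(2\gamma v_0^2)<1/(2K)<u_k$, where the last inequality follows from (8). Hence $x_kv_k\le1+\delta$. Since $v_k>6$, the claim follows. □

Thus the proportion of guesses $v_0\in V$ from which the method of [4] fails tends to one as $K\to\infty$. For $\alpha\le1/10$, the level set in [4, Assumption 4] is contained in $Z$. So it is bounded and satisfies the hypothesis of [4, Theorem 7] at every point.

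### 3.2. EXPONENTIALLY MANY TRAPS

Let $V=[-1,1]^m$ be given by $c_j^\pm=\pm v_j-1$, with multipliers $w^\pm_j$. For $\eta>0$, consider the strongly convex problem

$$\min\Big\{\tfrac12x^2:\ x+\eta+\tfrac12\sum_{j=1}^m(1-v_j^2)\le0\ \ \forall v\in V\Big\}. \tag{11}$$

**THEOREM 2.** *Let $\lambda(u)=u$, $\Gamma\ge1$ and $0<\eta<\gamma/(100\,\Gamma m^{3/2})$. For problem (11), the function $\|H\|$ has at least $2^m$ local minimizers that are not zeros. If a $\Gamma$-controlled sequence starts sufficiently near $z(e)$ for a vertex $e$ of $V$, then $\inf_k\|H(z_k)\|>0$.*

*Proof.* Put $\delta=1/(100m)$ and $Z=\{r\le\delta\}$. We have $L=x+u$, and the components of $l$ are $uv_j+w_j^+-w_j^-$. On $Z$,

$$|x+u|\le\delta,\qquad u\ge-\delta,\qquad g(x,v)\le\delta,\qquad |v_j|\le1+\delta.$$

If $v_j\ge0$, then $1+v_j>\delta$, so $w_j^-\le r(z)$. Since $w_j^+\ge-r(z)$, we get $uv_j\le3r(z)$. By symmetry, $u|v_j|\le3r(z)\le3\delta$ for all $j$. There are two cases.

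*Case 1: some $|v_j|\ge1/2$.* Then $u\le6\delta$, and $g\le\delta$ gives $\sum_j(1-v_j^2)\le16\delta$. Each term of this sum is at least $-3\delta$, so each is at most $16m\delta=0.16$. Thus $|v_j|>0.9$ for all $j$.

*Case 2: all $|v_j|<1/2$.* Then all $|w_j^\pm|\le\delta$, and $u\ge3m/8-2\delta>1/3$.

The points in Case 1 form the $2^m$ disjoint sets

$$Z_e=\{z\in Z:e_jv_j\ge0.9\ \forall j\},\qquad e\in\{-1,1\}^m.$$

Each $Z_e$ is relatively open in $Z$. It is compact, because $x,u,v$ are bounded, one of $w_j^\pm$ lies in $[-\delta,\delta]$, and $l$ bounds the other. A zero of $H$ has $u=-x\ge\eta$ and $u|v_j|=0$ for all $j$. So it has $v=0$ and lies in no $Z_e$.

By (5), $\|H(z(e))\|=\eta\sqrt m<\gamma\delta/\Gamma$, so $z(e)\in Z_e$. A minimizer of $\|H\|$ over $Z_e$ therefore has $r<\delta$ and is an interior point of $Z_e$. This proves the first claim.

A $\Gamma$-controlled sequence that starts near $z(e)$ stays in $Z$. Suppose that it steps from a point $z$ in Case 1 to a point $z'$ in Case 2. The linearization at $z$ of the first component of $l$ has the value

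$$v_1u'+u(v_1'-v_1)+(w_1^+)'-(w_1^-)'$$

at $z'$. Its modulus is at least $0.3-12\delta-2\delta>\delta$, contrary to (6). So the sequence stays in the compact set $\bigcup_eZ_e$. □

## 4. Regularity and Global Convergence

We return to the Fischer–Burmeister function.

### 4.1. REGULARITY

Fix $z$ with $u>0$. Let $W$ be a linearization of (3) in which the two partial derivatives of $\phi^\epsilon$ in each row are represented by negative numbers. The Jacobian of $H^\epsilon$, $\epsilon>0$, is such a matrix. Let $D_i>0$ and $D_{ij}>0$ be the ratios of the first number to the second in the rows for $u_i$ and $w^i_j$.

At $(x,v^i)$, put $G_i=\nabla_xg$, $h_i=\nabla_vg$ and $B_i=\nabla^2_{xv}g\in R^{n\times m}$. Let

$$P_i=M_i+\sum_jD_{ij}^{-1}\nabla c_j(v^i)\nabla c_j(v^i)^T .$$

Let a vector have components $y,a_i,\xi_i$ in the positions of $x,u_i,v^i$. It lies in the kernel of $W$ if and only if its $w$-components equal $\nabla c_j(v^i)^T\xi_i/D_{ij}$ and

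$$\begin{cases}
Ay+\sum_i(a_iG_i+u_iB_i\xi_i)=0,\\
G_i^Ty+h_i^T\xi_i=D_ia_i,\\
P_i\xi_i=\lambda(u_i)B_i^Ty+\lambda'(u_i)a_ih_i .
\end{cases}\tag{12}$$

Define $\beta(u)=1+u\lambda'(u)/\lambda(u)$ and

$$Q_i(a,\xi)=D_ia^2-\beta(u_i)\,a\,h_i^T\xi+\frac{u_i}{\lambda(u_i)}\,\xi^TP_i\xi. \tag{13}$$

**LEMMA 2.** *Every solution of (12) satisfies $y^TAy+\sum_iQ_i(a_i,\xi_i)=0$. If Assumption A(i) holds and all $Q_i$ are positive definite, then $W$ is nonsingular.*

*Proof.* Multiply the first equation by $y^T$. Substitute $G_i^Ty$ from the second equation and $B_i^Ty$ from the third. This gives the identity.

Under the stated hypotheses, the identity forces $a_i=0$, $\xi_i=0$ and $y^TAy=0$. Then $G_i^Ty=0$ for all $i$, and so $y=0$. □

For $\lambda(u)=u$ we have $\beta=2$. The middle term of (13) is what is lost between equations (48) and (49) of [4]: the two blocks that contain $\nabla_vg$ add up instead of cancelling. The next lemma shows that this term can produce a singular matrix.

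**LEMMA 3.** *Let $V$ be a polytope, $p=1$ and $\epsilon>0$. Prescribe $u>0$, $\bar v$, $w$, and the values $g_0=g(0,\bar v)$ and $h=\nabla_vg(0,\bar v)$. For $g$ affine in $v$, these data determine the form $Q$ of $(H^\epsilon)'(z)$ at $z=(0,u,\bar v,w)$. If $Q$ takes a negative value, then some strongly convex problem with these data has $L(z)=0$ and $(H^\epsilon)'(z)$ singular. One can take $n=2$, $f$ quadratic and $g$ biaffine.*

*Proof.* Let $Q(a,\xi)<0$. Put $G=(Da-h^T\xi,\ 1)^T$ and $b=(P\xi-\lambda'(u)ah)/\lambda(u)$. Define

$$g(x,v)=g_0+G^Tx+(h+x_1b)^T(v-\bar v),$$

$$f(x)=\tfrac12x^TAx-uG^Tx,\qquad A=\begin{pmatrix}-Q(a,\xi)&-a\\-a&A_{22}\end{pmatrix}.$$

For large $A_{22}$, the matrix $A$ is positive definite. A strictly feasible point is obtained by taking $x_2$ very negative. Clearly $L(z)=0$. Since $a(Da-h^T\xi)+ub^T\xi=Q(a,\xi)$, system (12) is solved by $y=(1,0)^T$, $a$ and $\xi$. □

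**THEOREM 3.** *For a scaling $\lambda$, the following statements are equivalent.*

*(a) $\lambda(u)=C/u$ on $(0,\infty)$ for a constant $C>0$.*

*(b) For every problem (1), every $p$ and every $\epsilon>0$, the matrix $(H^\epsilon)'(z)$ is nonsingular at each $z$ with $u>0$ that satisfies Assumption A.*

*(c) For every problem (1) and every $p$, each stationary point of $\|H\|^2$ with $u>0$ that satisfies Assumption A is a zero of $H$.*

*If (a) fails, then (b) fails over every polytope for a strongly convex problem with $n=2$, and (c) fails at a local minimizer for a linear problem with $n=m=p=1$.*

*Proof.* Statement (a) says that $\beta\equiv0$. Assumption A(ii) makes each $P_i$ positive definite. So under (a) each $Q_i$ is positive definite, and Lemma 2 shows that every matrix $W$ as above is nonsingular. This gives (b).

For (c), note that both partial derivatives of $\phi$ exist and are negative wherever $\phi\ne0$. Components of $H$ that vanish at $z$ contribute nothing to the gradient of $\|H\|^2$. In those rows we may use $-1$ for both partial derivatives. The gradient is then $2W^TH(z)$ with $W$ nonsingular, which gives (c).

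Now suppose that (a) fails. Choose $u>0$ with $\beta(u)\ne0$, any $\bar v,w,g_0$, and any $\xi\ne0$. Since $D$ and $P$ do not depend on $h$, we have $Q(1,\xi)<0$ for $h=t\beta(u)\xi$ with $t$ large. By Lemma 3, (b) fails.

It remains to refute (c). Let $\psi(u)=u\lambda(u)$. Choose positive numbers $u_1,u_2,\zeta$ with

$$\psi(u_1)<\sqrt3\,\zeta<\psi(u_2).$$

Let $s$ be the sign of $u_2-u_1$, and choose $0<a<b$ such that $1/u_1,1/u_2\in(a,b)$. For large $T$, consider

$$\min\{sTx:\ s(1-xv)\le0\ \ \forall v\in[aT,bT]\},\qquad c_1=aT-v,\quad c_2=v-bT.$$

Here $L=s(T-uv)$ and $l=s\lambda(u)x-w_1+w_2$. Let

$$Y=\{z:\ u>0,\ \ \|H(z)\|\le\zeta/T,\ \ s(v-T/u_2)\ge0\}.$$

The following estimates are uniform on $Y$ as $T\to\infty$. Since $r=O(1/T)$, the index $v$ is within $O(1/T)$ of $[aT,bT]$. So $u=T/v+O(T^{-2})$ stays in a compact subset of $(0,\infty)$. It follows that $xv=1+O(1/T)$ and

$$\lambda(u)x=(\psi(T/v)+o(1))/T.$$

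Put $j=1$ if $s=1$, and $j=2$ if $s=-1$. On $Y$ the slack $-c_j$ is of order $T$, so $w_j=O(1/T)$. The bound on $l$ gives the same estimate for the other multiplier. Thus $Y$ is compact. At a zero of $H$ in $Y$ we would have $w_j=0$ and $sl\ge\lambda(u)x>0$. So $Y$ contains no zero.

If $v$ equals $T/u_1$ or $T/u_2$, both slacks are of order $T$. For $w=O(1/T)$, the last two components of $H$ are then $-w_1+O(T^{-3})$ and $-w_2+O(T^{-3})$. Moreover, for real $t$,

$$\min_w\ \big[(t-w_1+w_2)^2+w_1^2+w_2^2\big]=t^2/3.$$

A point of $Y$ with $v=T/u_2$ would therefore have $\|H\|\ge(\psi(u_2)+o(1))/(\sqrt3T)>\zeta/T$. So there is no such point. On the other hand, the point

$$x=u_1/T,\qquad u=u_1,\qquad v=T/u_1,\qquad w_1=-w_2=s\psi(u_1)/(3T)$$

has $\|H\|=(\psi(u_1)+o(1))/(\sqrt3T)<\zeta/T$ and lies in $Y$.

Hence a minimizer of $\|H\|$ over $Y$ is an interior point of $Y$. It is a local minimizer and not a zero. Assumption A holds there because $v\ne0$. □

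### 4.2. GLOBAL CONVERGENCE FOR THE RECIPROCAL SCALING

In this subsection $\lambda(u)=C/u$ and $p=1$. The proof of the next lemma follows the argument of [1, 4].

**LEMMA 4.** *Suppose that $\Omega=\{z:u>0,\ \|H(z)\|\le\frac32\|H(z_0)\|\}$ is compact and that Assumption A holds on it. Then Algorithm S is well defined, and it either stops at a zero of $H$ or gives $H(z_k)\to0$.*

*Proof.* The iterates stay in $\Omega$ by Lemma 1, and Step 1 is solvable by Theorem 3. Step 3 maintains $\mu\epsilon_k\le\alpha\|H(z_k)\|$. Hence the derivative of $\|H^{\epsilon_k}\|^2$ along $d_k$ is

$$-2H^{\epsilon_k}(z_k)^TH(z_k)\le-2(1-\alpha)\|H(z_k)\|^2,$$

and Step 2 terminates.

Assume that the sequence is infinite and that $\epsilon_k$ is eventually a constant $\epsilon$. Then $\|H(z_k)\|\ge\mu\epsilon/\alpha$, the directions $d_k$ are bounded, and the gradient of $\|H^\epsilon\|^2$ is uniformly continuous near $\Omega$. So the step sizes are bounded away from zero. Step 2 then gives $\|H^\epsilon(z_k)\|^2\to-\infty$, which is impossible.

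Thus $\epsilon_k$ is reduced infinitely often and tends to zero. Consequently $\|H(z_k)\|$ tends to $N=\lim N_k$. Passing to the limit along the reducing steps gives $N\le\alpha N$, so $N=0$. □

**THEOREM 4.** *Let (1) be strongly convex, and let the unconstrained minimizer of $f$ be infeasible. There is $R_0>0$, independent of $C$, with the following property. From every $z_0$ with $u_0>0$ and $0<\|H(z_0)\|\le R_0$, Algorithm S either stops at the solution $x^*$ or gives $x_k\to x^*$.*

By (5), every starting point $z(v_0)$ has residual at most $R_0$ once $C$ is small enough. The existence of such a point implies that the unconstrained minimizer is infeasible, since strict feasibility gives $\nabla_xg(x_0,v_0)\ne0$ and hence $\nabla f(x_0)\ne0$.

*Proof.* Let $x^0$ minimize $f$, and choose $\hat v\in\operatorname{int}V$ with $g(x^0,\hat v)>0$. Choose $\delta>0$ so small that

- $g(\hat x,\cdot)\le-2\delta$ on the compact set $V_\delta=\{v:c_j(v)\le\delta\ \forall j\}$;
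- $c_j(\hat v)\le-2\delta$ for all $j$;
- $g(x,\hat v)\ge2\delta$ whenever $\|\nabla f(x)\|_\infty\le2\delta$.

We show that $Z=\{z:u>0,\ r(z)\le\delta\}$ is compact. On $Z$ we have $v\in V_\delta$ and $g(x,v)\le\delta$.

If $u>\delta$, then $g(x,v)\ge-\delta$. The convex function $f+ug(\cdot,v)$ has gradient $L(z)$ at $x$, so

$$\delta u\le f(\hat x)-f(x)+\sqrt n\,\delta\|x-\hat x\|.$$

The right side is bounded above, and so $u$ is bounded. By strong convexity, $\|x-\hat x\|$ is at most a constant times $\|L(z)-\nabla f(\hat x)-u\nabla_xg(\hat x,v)\|$. So $x$ is bounded.

Concavity in $v$ gives

$$l(z)^T(v-\hat v)\ge\frac Cu\big[g(x,\hat v)-g(x,v)\big]+\sum_jw_j\big(c_j(v)-c_j(\hat v)\big).$$

The left side is bounded, and so are the terms with $|w_j|\le\delta$. If $w_j>\delta$, then $c_j(v)\ge-\delta$, and the $j$th term is at least $\delta w_j$. For small $u$ we have $\|\nabla f(x)\|_\infty\le2\delta$, so the square bracket is at least $\delta$. Therefore $u$ is bounded away from zero. The same inequality now bounds $w$. Hence $Z$ is compact.

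With $R_0=2\gamma\delta/3$, the set $\Omega$ is a closed subset of $Z$, and Lemma 4 applies. At a zero of $H$ with $u>0$, the point $v$ maximizes $g(x,\cdot)$ over $V$ with value zero, and $x$ minimizes $f+ug(\cdot,v)$. So $x=x^*$, and the assertion follows. □

Theorem 4 covers problem (11) and the starting points $z(e)$ of Theorem 2.

For problem (7) the comparison is explicit. With $\lambda(u)=1/(12u)$, every $z(v_0)$ has residual $1/12$. Hence $\Omega\subset\{r\le1/4\}$, and the proof of Theorem 1(i) verifies the hypotheses of Lemma 4. So Algorithm S converges for every $K>6$ and every $v_0\in[1,K]$. With $\lambda(u)=u/12$, it fails for every $v_0\in[23,K]$.

## 5. The Smoothing Path

One might hope to avoid the traps of Section 3 by following the zeros of $H^\epsilon$ as $\epsilon$ decreases. To examine this, let $V$ be a polytope. We also allow a weight $\kappa>0$, by using $\sqrt\kappa\,\epsilon$ in place of $\epsilon$ in the complementarity rows for $u_i$. The system of [4] has $\kappa=1$. Lemmas 2 and 3 hold unchanged.

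Put $\tau=\epsilon^2/2$. On $\operatorname{int}V$, define

$$F(v)=-\sum_j\log(-c_j(v)),\qquad \nu(v)=\nabla F(v)^T\nabla^2F(v)^{-1}\nabla F(v).$$

The equation $\phi^\epsilon(a,b)=0$ means that $a,b>0$ and $ab=\tau$. So the zeros of $H^\epsilon$ are the points with $u_i>0$, $v^i\in\operatorname{int}V$, $w^i_j=-\tau/c_j(v^i)$ and

$$L(z)=0,\qquad g(x,v^i)=-\kappa\tau/u_i,\qquad \lambda(u_i)\nabla_vg(x,v^i)=\tau\nabla F(v^i). \tag{14}$$

**THEOREM 5.** *Let $V$ be a polytope, $p=1$, $\epsilon>0$ and $\chi(u)=u\beta(u)^2/(4\lambda(u))$.*

*(i) Suppose that $\chi(u)\nu(v)<\kappa$ for all $u>0$ and $v\in\operatorname{int}V$. Then for every strongly convex problem over $V$, the function $H^\epsilon$ has exactly one zero, and its Jacobian is nonsingular there.*

*(ii) Suppose that $\chi(u)\nu(v)>\kappa$ for some such $u$ and $v$. Then for some strongly convex problem over $V$ with $n=2$, the function $H^\epsilon$ has a zero with a singular Jacobian.*

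*Proof.* At a zero we have $D=\kappa\tau/u^2$, $h=\tau\nabla F/\lambda$ and $P=-\lambda\nabla^2_{vv}g+\tau\nabla^2F$. Therefore

$$Q(a,\xi)=\tau\Big[\kappa\frac{a^2}{u^2}-\frac{\beta}{\lambda}\,a\,\nabla F^T\xi+\frac u\lambda\,\xi^T\nabla^2F\,\xi\Big]-u\,\xi^T\nabla^2_{vv}g\,\xi. \tag{15}$$

The minimum of the square bracket over $\xi$ is $(\kappa-\chi(u)\nu(v))a^2/u^2$. So Lemma 3, applied to the data prescribed by (14), gives (ii). Lemma 2 gives the nonsingularity in (i).

For existence and uniqueness, fix $u>0$. The function

$$f(x)+ug(x,v)-\frac{\tau u}{\lambda(u)}F(v)$$

is strongly convex in $x$ and strictly concave in $v$, and it tends to $-\infty$ at the boundary of $V$. It has a unique saddle point $(x(u),v(u))$, which is continuously differentiable in $u$ by the implicit function theorem. The zeros of $H^\epsilon$ correspond to the roots of

$$\Theta(u)=g(x(u),v(u))+\kappa\tau/u.$$

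Let $y=x'(u)$ and $\xi=v'(u)$, and keep the above formulas for $D$, $h$ and $P$. The first and third equations of (12) hold with $a=1$, and $\Theta'(u)=G^Ty+h^T\xi-D$. The computation in Lemma 2 now gives

$$\Theta'(u)=-y^TAy-Q(1,\xi)<0.$$

As $u\downarrow0$, the point $x(u)$ stays bounded, so $\Theta(u)\to+\infty$. Finally,

$$u\,g(x(u),v(u))\le f(\hat x)-\min f+u\max_Vg(\hat x,\cdot).$$

Hence $\Theta(u)<0$ for large $u$, and $\Theta$ has exactly one root. □

The supremum of $\nu$ is the barrier parameter of $F$. That it is at least $m$ is a special case of a bound of Nesterov and Nemirovskii [6]. We include the short argument in the next proof.

**COROLLARY 2.** *Let $V\subset R^m$ be a polytope with $q$ constraints, and let $\lambda(u)=u^\theta$. The conclusion of Theorem 5(i) holds if $\theta=-1$, or if $\theta=1$ and $\kappa\ge q-1$. The conclusion of Theorem 5(ii) holds if $\theta\ne\pm1$, or if $\theta=1$ and $\kappa<m$.*

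*Proof.* Here $\chi(u)=(1+\theta)^2u^{1-\theta}/4$. This function is zero for $\theta=-1$, equal to one for $\theta=1$, and unbounded otherwise. With $\pi_j=-\nabla c_j^T\xi/c_j(v)$, we have

$$\nu(v)=\max_{\xi\ne0}\frac{(\sum_j\pi_j)^2}{\sum_j\pi_j^2}.$$

Since $V$ is bounded, the numbers $\pi_j$ take both signs. The Cauchy–Schwarz inequality, applied to the terms with the sign of the sum, gives $\nu(v)<q-1$.

Next let $\bar v$ be a vertex with $k\ge m$ active constraints. Let $\xi$ point from $\bar v$ into the interior, and put $v=\bar v+t\xi$. As $t\downarrow0$, the active constraints have $\pi_j=-1/t$, while the other $\pi_j$ stay bounded. The quotient tends to $k$, so $\sup\nu\ge m$. □

In particular, the system of [4] can have singular zeros over every polytope of dimension at least two. The next theorem shows that its path can fail even when it meets no singular point.

**THEOREM 6.** *Let $\lambda(u)=u$, $0<\kappa<m$ and $\sqrt{\kappa(2m-\kappa)}<b<m$. With the cube described as in Section 3.2, consider*

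$$\min\Big\{\tfrac12x^2:\ x-b+\sum_{j=1}^mv_j\le0\ \ \forall v\in[-1,1]^m\Big\}.$$

*For every $p\ge1$, the function $H^\epsilon$ has a unique zero when $\epsilon$ is large. The component of $\{(z,\epsilon):\epsilon>0,\ H^\epsilon(z)=0\}$ that contains these zeros is a smooth curve $z(\epsilon)$, $0<\epsilon<\infty$, along which the Jacobian is nonsingular. As $\epsilon\downarrow0$, the point $x(\epsilon)$ tends to $0$, which violates the constraint by $m-b$.*

*Proof.* Put $t_i=\tau/u_i$. The last equation in (14) says that every coordinate of $v^i$ equals $\omega(t_i)$, where $\omega(t)=\sqrt{1+t^2}-t$. The first says that $x=-\sum_ku_k$. So (14) reduces to

$$S(t_i)=\tau\sum_{k=1}^p\frac1{t_k}\quad(i=1,\dots,p),\qquad S(t)=m\sqrt{1+t^2}-(m-\kappa)t-b. \tag{16}$$

The function $S$ is strictly convex, $S(0)=m-b>0$, and $S(t)\to\infty$ as $t\to\infty$. Its minimum on $(0,\infty)$ is $\sqrt{\kappa(2m-\kappa)}-b<0$. Hence it has two positive roots $t_-<t_+$. By (16), no $t_i$ lies in $[t_-,t_+]$.

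If some $t_i<t_-$, then $\tau/t_-<S(t_i)<m-b$. This is impossible for large $\tau$.

The solutions with all $t_i>t_+$ form an open and closed part of the solution set. Since $S$ is increasing on $(t_+,\infty)$, these solutions have $t_1=\dots=t_p=t$ with $tS(t)=p\tau$. The map $t\mapsto tS(t)$ is a diffeomorphism of $(t_+,\infty)$ onto $(0,\infty)$. This gives the curve. As $\tau\downarrow0$, we have $t\to t_+$ and $x=-S(t)\to0$.

On the curve, direct computation gives

$$\nu(v^i)=\frac{2m\,\omega(t)^2}{1+\omega(t)^2}=\kappa-S'(t)<\kappa.$$

By (15), every $Q_i$ is positive definite. Lemma 2 shows that the Jacobian is nonsingular. □

For the weight $\kappa=1$ of [4] and any $m\ge2$, the violation can thus be any positive number below $m-\sqrt{2m-1}$. The limit is a zero of $H$ with $u=0$. It is pointed out in [4] that such zeros need a separate feasibility check. Theorem 6 shows that exact path following can lead to one that fails the check, and that increasing $p$ does not prevent this.

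## 6. A Special Case

Let $V$ be an interval, so that $m=1$ and $q=2$, and let $p=1$. By Corollary 2, the system of [4] then has a unique and regular smoothing path for every strongly convex problem. Theorem 2 with $m=1$ shows that Algorithm S, which need not stay near this path, can still fail.

For intervals, [4, Section 6] also proposes to eliminate $w$ by means of the median function. For problem (7), this gives

$$H(x,u,v)=\big(1-uv,\ \ \phi(u,xv-1),\ \ \operatorname{mid}\{v-1,\ x,\ v-K\}\big).$$

The trap of Theorem 1 persists. Take $E=L$ in (6) and $\delta=1/10$, and consider the set where $\|H\|\le\gamma\delta$. There the median has modulus at most $\delta$. It follows that $1-\delta\le v\le K+\delta$, and that $x\le\delta$ whenever $v>1+\delta$. The bounds (8) on $uv$ and $xv$ still hold, so the set is compact as before. It has no point with $1+\delta<v\le6$, since such a point would have $x\ge1/8$.

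For $6<v_0\le K$, the point $(1/v_0,1/v_0,v_0)$ has residual $1/v_0$. The induction step in the proof of Theorem 1 used only the linearization of $L$. Therefore, if $10\Gamma/\gamma<v_0\le K$, every $\Gamma$-controlled sequence that starts sufficiently near this point keeps $v>6$, and its residuals stay bounded away from zero.
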